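# Private Learning with Untrusted Solvers through Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private learning algorithms often delegate hard optimization problems to a non-private solver, and their privacy proofs assume that it answers correctly. Neel, Roth and Wu removed this assumption for solvers that certify their answers, at a cost in both error and running time, and asked whether these costs are necessary. This paper determines the cost in error. For a class $\mathcal H$ with a small separator set, $\tilde O(\log|\mathcal H|/(\varepsilon\alpha^2))$ samples give excess risk $\alpha$ when the solver is correct, and $(\varepsilon,\delta)$-privacy whatever it returns. No certificates are needed. Every polynomial-time black-box learner needs this many samples up to a logarithmic factor, even with certificates. The $1/\delta$ overhead in time can also be removed, at the price of another factor $\log|\mathcal H|$ in samples. Both algorithms maximize reward minus an optimal transport cost to a moving Gaussian target. Their privacy rests on a stability condition that can be checked without trusting the solver.

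## I. INTRODUCTION

Differential privacy [2] is the standard guarantee for learning from personal data. The exponential mechanism learns a finite class $\mathcal H$ to excess risk $\alpha$ from $O(k/\alpha^2+k/(\varepsilon\alpha))$ samples, where $k=\log|\mathcal H|$, but it enumerates the class [3], [4]. In practice, large classes are searched with heuristics. A heuristic may fail in a way that depends on one person's record, and the failure can then reveal that record.

Reductions from private learning to non-private optimization include perturbation on a separator set [5], linear perturbation of the objective [6], and perturbation on public data [7]. Their privacy proofs assume a correct solver. Neel, Roth and Wu [5] call an algorithm *robustly* private if it needs no such assumption, and give a transformation that achieves this for certifiable solvers. It runs a base algorithm on about $\varepsilon n$ records, at privacy level about $(\varepsilon n)^{-1/2}$, about $1/\delta$ times. Their best base error scales as $m^{3/2}$ for a separator of size $m$, so the resulting sample bound is at best of order $m^3/(\varepsilon\alpha^2)$. They ask whether the overheads in error and time are necessary. Related work privatizes untrusted numerical statistics [9]–[11], and selects candidates with Gaussian noise without restricting access to a solver [8].

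Our starting point is the objective that Baheri [1] proposed for risk-aware reinforcement learning: expected reward minus a squared-Euclidean optimal transport (OT) cost to a target distribution. We put hypotheses in the role of states and take a Gaussian target, which we repeatedly move toward the barycenter of the optimal distribution. The data then enter only through a few noisy barycenters, and the effect of deleting a record on each of them can be measured directly. We make two contributions:

- We give a learner that is private with every solver and uses $\tilde O(k/(\varepsilon\alpha^2))$ samples, with only polylogarithmic dependence on $m$. A second learner uses $\tilde O(k^2/(\varepsilon\alpha^2))$ samples and time polylogarithmic in $1/\delta$.
- We prove a black-box lower bound that matches the first learner, even for certifiable solvers. An error of order $(\varepsilon n)^{-1/2}$ is therefore a necessary cost of robustness.

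## II. PRELIMINARIES

### A. Private Learning with a Solver

As in [5], we identify a hypothesis with its loss function $h:\mathcal Z\to\{0,1\}$. Known points $e_1,\dots,e_m$ form a *separator* for $\mathcal H$ if the pattern $x(h)=(2h(e_j)-1)_{j\le m}$ determines $h$. Conjunctions and parities on $d$ bits have separators of size $d$. Let $Y\subseteq\{\pm1\}^m$ be the set of patterns, and let $k=\max\{1,\ln|\mathcal H|\}\le m$.

A *solver* is any measurable map from finite lists of weighted points $(z_i,w_i)$, $w_i\in\mathbb R$, to $\mathcal H\cup\{\bot\}$. It has no memory between calls. A randomized solver is covered by fixing its seed. A solver is *exact* if it always minimizes $\sum_iw_ih(z_i)$. It is *certifiable* if it always does so or returns $\bot$.

A *black-box learner* accesses $\mathcal H$ through solver calls and evaluations $h(z)$, and outputs a member of $\mathcal H$; compare [19]. It is *$\alpha$-accurate* if, with any exact solver and $n$ independent samples from any distribution, its expected loss is within $\alpha$ of the best in $\mathcal H$ with probability at least $3/4$.

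It is $(\varepsilon,\delta)$-private if its output laws satisfy $\mathsf P_S(E)\le e^\varepsilon\mathsf P_{S'}(E)+\delta$ for all events $E$ and all samples $S,S'$ differing in one record. It is *robustly private* if this holds with every solver. Throughout, $0<\alpha,\varepsilon\le1$ and $0<\delta\le1/10$.

We use the standard Laplace and Gaussian mechanisms, and group privacy [21]: if $S,S'$ differ in $r$ records, then
$$\mathsf P_S(E)\le e^{\varepsilon r}\big(\mathsf P_{S'}(E)+\delta/\varepsilon\big).\tag{1}$$

### B. Optimal Transport

Let $D_{OT}(\mu,\nu)$ be the minimum of $\mathbb E|x-\zeta|^2$ over couplings of $x\sim\mu$ and $\zeta\sim\nu$. For a reward $q:Y\to\mathbb R$ and $\lambda>0$,
$$\max_{\mu}\Big\{\mathbb E_\mu q-\tfrac\lambda2D_{OT}(\mu,\nu)\Big\}=\mathbb E_{\zeta\sim\nu}\max_{x\in Y}\Big\{q(x)-\tfrac\lambda2|x-\zeta|^2\Big\}.\tag{2}$$
This holds because choosing $\mu$ and a coupling amounts to choosing the law of $x$ given $\zeta$. The identity is familiar in discrete choice theory [12].

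Below, $g$ and $u$, with or without indices, are independent standard Gaussian vectors in $\mathbb R^m$. Take $\nu=\mathcal N(y/\lambda,(s/\lambda)^2I)$. Since $|x|^2=m$ on $Y$, the optimal $\mu$ is the law of the maximizer of $q(x)+\langle y+sg,x\rangle$. Put $V(y)=\max_x\{q(x)+\langle y,x\rangle\}$. By Gaussian integration by parts, the barycenter of $\mu$ is
$$\beta=\mathbb E\nabla V(y+su)=s^{-1}\,\mathbb E\big[(V(y+su)-V(y))\,u\big].\tag{3}$$

## III. PRIVATE LEARNING WITH OPTIMAL TRANSPORT

**Problem Formulation.** For a list of records $T$, define the reward $q_T(x(h))=-\sum_{z\in T}h(z)$. We want to move the target in (2) until its mean identifies a nearly optimal hypothesis.

The *query* $(T,y)$ gives weight $1$ to each record of $T$ and weight $-2y_j$ to $e_j$. Let $V_T(y)$ be the value of $q_T(x)+\langle y,x\rangle$ at the solver's answer, with $\bot$ replaced by a fixed hypothesis. For an exact solver, this value is the maximum.

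Given $\eta>0$, set
$$N=\lceil\log_2(240m)\rceil,\quad J=4N,\quad M=NJ,\quad L=2000Jm^3,\quad K=260N^3k/\eta,$$
$$\lambda_p=2^pK/m,\qquad \tau_p=\lambda_p/\eta,\qquad \sigma_p^2=J\tau_p.$$

**Algorithm 1 (moving target).** Start from $y=0$. In each phase $p=0,\dots,N-1$, first add $\sigma_pg$ to $y$. Then perform steps $j=0,\dots,J-1$, with $s_0^2=2^{1-J}\tau_p$ and $s_j^2=2^{j-J}\tau_p$ for $j\ge1$:

1. Draw probes $u_1,\dots,u_L$. If their $m\times L$ matrix has operator norm above $3\sqrt L$, put $f(T)=0$. Otherwise put
$$f(T)=\frac\eta L\sum_{l=1}^L\big(V_T(y+s_ju_l)-V_T(y)\big)u_l.$$
2. Set $o=f(T)+g_j$ and $y\leftarrow y+s_jo$.

Output the answer to the data-free query $(\emptyset,y)$.

The *transcript* consists of the phase noises, the probes and the $M$ vectors $o$. It determines the output. We call a transcript *consistent for $T$* if $|f(T)-f(T-i)|\le3\eta$ at every step and for every record $i$ of $T$. Both vectors are computed with the transcript's own $y$ and probes, so consistency can be checked with any solver.

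**Algorithm 2 (audited learner).** Use $\eta=1/(17N\sqrt{\ln(1/\delta)})$.

1. Form $I$ by keeping each record independently with probability $\varepsilon/12$. A *trial* forms a fresh $T$ by keeping each record of $I$ with probability $1/2$, and runs Algorithm 1 on $T$.
2. Draw $G$ with $\Pr(G=j)=\delta(1-\delta)^j$ for $j\ge0$, and cap it at $\lceil2\delta^{-1}\ln(1/\delta)\rceil$. Run $G$ independent trials, and abort if any is inconsistent.
3. Abort with probability $1/10$. Otherwise output the result of one more independent trial.

An abort outputs a fixed hypothesis.

Averages of perturbed minimizers appear in [6], [7], and the estimator of (3) is standard [13]. Growing quadratic penalties resemble private localization [14] and stochastic localization [15]. Comparisons under deletion are used in [10], and a geometric number of trials in [16]. Subsampling and repeated trials are already part of [5].

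## IV. THEORETICAL RESULTS

We first analyze the transport procedure, then remove the trust in the solver, and finally prove optimality.

**Accuracy of the Moving Target (Theorem 1):** With an exact solver, stable barycenters suffice to find a nearly optimal hypothesis.

**Privacy with an Arbitrary Solver (Theorem 2):** Auditing that stability gives robust privacy with $\tilde O(k/(\varepsilon\alpha^2))$ samples.

**Removing the Time Overhead (Theorem 3):** Comparing barycenters across disjoint blocks avoids the $1/\delta$ trials.

**The Price of Robustness (Theorem 4):** The sample size in Theorem 2 is necessary.

**Theorem 1.** *With an exact solver, every transcript of Algorithm 1 is consistent. With probability at least $0.9$, the total loss of its output on $T$ is within $60K$ of the minimum.*

**PROOF.** For an exact solver, $V_T-V_{T-i}$ takes values in $[-1,0]$. A deletion therefore changes each of the $L$ coefficients in $f$ by at most $1$. It changes $f$ by at most $(\eta/L)\cdot3\sqrt L\cdot\sqrt L=3\eta$. This proves consistency.

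For accuracy, write $q=q_T$ and $q^*=\max q$. All maxima are over $Y$.

*Step 1: the accumulated objective.* At step $j$, put $\hat\beta_j=f(T)/(\eta s_j)$, which estimates the barycenter $\beta_j$ in (3). Since $V_T$ is $\sqrt m$-Lipschitz, the estimator without the norm test has mean squared error at most $m\,\mathbb E|u|^4/L\le3m^3/L$.

An $m\times L$ Gaussian matrix has norm above $\sqrt m+\sqrt L+t$ with probability at most $e^{-t^2/2}$ [20]. The test thus adds at most $me^{-L/2}\le m^3/L$, and
$$\mathbb E|\hat\beta_j-\beta_j|^2\le\xi:=1/(500J).$$

Define $\Pi_0(x)=\lambda_0|x|^2/2$. Define $\Pi_{p+1}(x)=\sum_j\frac{\eta s_j^2}2|x-\hat\beta_j|^2$, where the sum is over phase $p$. Let $P_p=\Pi_0+\dots+\Pi_p$, and let $Z_p$ be the sum of all Gaussian noise added to $y$ before phase $p$. At that time,
$$F_p(x)=q(x)+\langle Z_p,x\rangle-P_p(x)$$
equals $q(x)+\langle y,x\rangle$ up to a constant on $Y$.

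The weights $\eta s_j^2$ in phase $p$ sum to $\lambda_p=\lambda_{p+1}/2$. Hence, if $c_p$ minimizes $\Pi_p$ over $\mathbb R^m$,
$$\Pi_p(x)\ge\tfrac{\lambda_p}4|x-c_p|^2.\tag{4}$$

*Step 2: half the penalty absorbs the noise.* For $0\le p\le N$, $0\le a\le4N\sigma_p$ and a fresh $g$, we claim
$$\mathbb E\max_x\big\{\langle Z_p+ag,x\rangle-\tfrac12P_p(x)\big\}\le K.\tag{5}$$
Write $Z_p+ag=\sum_i a_ig_i$ in chronological order. Give each term a center $d_i$ that is determined before $g_i$ is drawn: $\hat\beta_j$ for a step, $c_{p'}$ for the opening noise of phase $p'$, and $c_p$ for $ag$. By (4),
$$\sum_ia_i^2|x-d_i|^2\le\frac{2+64N^2J}\eta P_p(x)\le\frac KkP_p(x).$$
For fixed $x$ and $\theta=k/K$, successive conditioning gives
$$\mathbb E\exp\Big(\theta\sum_ia_i\langle g_i,x-d_i\rangle-\tfrac{\theta^2}2\sum_ia_i^2|x-d_i|^2\Big)=1.$$
Sum over $x\in Y$ and apply Jensen's inequality. Since $\mathbb E\langle g_i,d_i\rangle=0$, the left side of (5) is at most $\ln|Y|/\theta\le K$.

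*Step 3: the cost of one phase.* Let $\ell_p=q^*-\mathbb E\max F_p$. We show that $\ell_p\le2K$ implies
$$\ell_{p+1}\le\ell_p+\frac{3K}{4N}+\frac{J\lambda_p\xi}2.\tag{6}$$

Drop the index from $\sigma_p$ and $\tau_p$. The function $\psi(a)=\mathbb E\max(F_p+a\langle g,\cdot\rangle)$ is convex and even, hence nondecreasing for $a\ge0$. By (5), $\psi(4N\sigma)-\psi(0)\le3K$. Its slope on $[0,2\sigma]$ is therefore at most $3K/((4N-2)\sigma)\le3K/(2N\sigma)$. It follows that $\Psi(t)=\psi(\sqrt{\sigma^2+t})$ is Lipschitz on $[0,\tau]$ with constant
$$\kappa=3K/(4N\sigma^2).$$

Put $t_j=\sum_{i<j}s_i^2$. Then $s_j^2=t_j$ for $1\le j<J$, and $t_J=\tau$. The objective before step $j$ is
$$H_j=F_p+\Big\langle\sigma g+\sum_{i<j}s_ig_i,\cdot\Big\rangle-R_j,\qquad R_j(x)=\sum_{i<j}\tfrac{\eta s_i^2}2|x-\hat\beta_i|^2.$$
Let $X_j$ maximize $H_j+s_j\langle g_j,\cdot\rangle$. Define
$$\Delta_j=\Psi(t_j)-\mathbb E\max H_j,\qquad \Delta_j^+=\Psi(t_{j+1})-\mathbb E\max(H_j+s_j\langle g_j,\cdot\rangle).$$
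Then $\Delta_0^+=0$. Jensen's inequality gives $\Delta_j^+\le\Delta_j+\kappa s_j^2$.

Given the history before step $j$, the point $X_j$ has mean $\beta_j$ and is independent of $\hat\beta_j$. Put $v_j=\mathbb E|X_j-\beta_j|^2$. Evaluating $H_{j+1}$ at $X_j$ gives
$$\Delta_{j+1}\le\Delta_j^++\tfrac{\eta s_j^2}2(v_j+\xi).\tag{7}$$

Let $j\ge1$. The definition of $\Psi$ gives $\mathbb ER_j(X_j)\le\Delta_j^+$. The conditional mean minimizes expected squared distance, so $\mathbb ER_j(X_j)\ge\eta t_jv_j/2$. Substituting in (7) and dividing by $t_{j+1}=2t_j$,
$$\frac{\Delta_{j+1}}{t_{j+1}}\le\frac{\Delta_j}{t_j}+\kappa+\frac{\eta\xi}4.\tag{8}$$

For $j=0$, let $x_0$ maximize $H_0$. Bound the maximum of $H_0+s_0\langle g_0+g',\cdot\rangle$ from below using only the two points $x_0$ and $X_0$. This gives
$$\Psi(2s_0^2)\ge\Psi(0)+s_0\,\mathbb E\max\{\langle g',x_0\rangle,\langle g',X_0\rangle\}=\Psi(0)+\frac{s_0\,\mathbb E|X_0-x_0|}{\sqrt{2\pi}}.$$
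As $Y$ has diameter at most $2\sqrt m$, we get $v_0\le\mathbb E|X_0-x_0|^2\le4\sqrt{2\pi m}\,\kappa s_0$. Moreover, $k\le2^N/240$ and $N\ge8$ imply
$$m\eta^2s_0^2\le260N^3k\,2^{-3N}\le1/36.$$
Hence $\eta v_0/2\le\kappa$, and (7) yields $\Delta_1/t_1\le\kappa+\eta\xi/2$.

Summing (8) now gives $\Delta_J\le J\tau(\kappa+\eta\xi/2)$. Since $H_J=F_{p+1}$ and $\Psi(\tau)\ge\psi(0)$, this proves (6).

Initially $\ell_0=K/2$, and $\sum_{p<N}\lambda_p\le480K$. Induction in (6) gives $\ell_p\le(0.5+0.75+0.48)K\le2K$ for all $p\le N$.

*Step 4: decoding.* Put $\Gamma=\langle Z_N,\cdot\rangle-P_N$. The output pattern $\hat X$ maximizes $\Gamma$. Let $X$ maximize $F_N=q+\Gamma$. Then
$$\mathbb E\Gamma(\hat X)\ge\mathbb E\Gamma(X)\ge-2K.$$
By (5) with $a=0$, both $\mathbb EP_N(X)$ and $\mathbb EP_N(\hat X)$ are at most $6K$. Also $\mathbb E\Gamma(X)\le K$, so $\mathbb Eq(X)\ge q^*-3K$.

The nonnegative quadratic $P_N$ has Hessian $\lambda_NI$. Therefore
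$$\mathbb E|X-\hat X|^2\le\frac4{\lambda_N}\mathbb E\big[P_N(X)+P_N(\hat X)\big]\le\frac{48K}{\lambda_N}\le\frac15.$$
Distinct patterns have squared distance at least $4$, so $\Pr(X\ne\hat X)\le1/20$. By Markov's inequality, $\Pr(q^*-q(X)>60K)\le1/20$. ∎

**Implications.** The error is linear in $k$ and polylogarithmic in $m$. The stability needed for privacy compares the solver's answers with one another. Checking it never requires knowing whether an answer is optimal.

**Theorem 2.** *Algorithm 2 is robustly $(\varepsilon,\delta)$-private and makes $\tilde O(nm^3/\delta)$ solver calls. For an absolute constant $C$, it is $\alpha$-accurate whenever*
$$n\ge C\left(\frac k{\varepsilon\alpha^2}+\frac{k\log^4(2m)\sqrt{\log(1/\delta)}}{\varepsilon\alpha}\right).$$

**PROOF.** Fix any solver, and ignore the cap on $G$ for now. Let $A_T$ be the law of the transcript on $T$. Let $v(T)$ be the probability that this transcript is inconsistent for $T$.

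*One trial.* Fix $i\in T$. Number the steps $1,\dots,M$, and let $d_j=f(T)-f(T-i)$ at step $j$. Under $A_T$,
$$\ln\frac{dA_T}{dA_{T-i}}=\sum_{j=1}^M\Big(\langle d_j,g_j\rangle+\tfrac12|d_j|^2\Big).$$
On consistent transcripts, $d_j$ equals $\tilde d_j=d_j\mathbf 1\{|d_j|\le3\eta\}$, which is determined before $g_j$. Put $\rho=9M\eta^2/2\le1/(16\ln(1/\delta))$. Then $\mathbb E\exp(\theta\sum_j\langle\tilde d_j,g_j\rangle)\le e^{\theta^2\rho}$ for all $\theta$.

The probability that the transcript is consistent and has log-ratio above $1$ is thus at most $e^{-(1-\rho)^2/(4\rho)}\le\delta$. For every event $E$,
$$A_T(E)\le e\,A_{T-i}(E)+v(T)+\delta.\tag{9}$$

*The audit.* Let $\bar A_I$ and $\bar v(I)$ be the averages of $A_T$ and $v(T)$ over the random half $T$ of $I$. For $i\in I$, condition on whether $i\in T$ and use (9):
$$\bar A_I(E)\le2\bar A_{I-i}(E)+\bar v(I)+\delta,\qquad \bar v(I-i)\le2\bar v(I).$$
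The audit passes with probability
$$a(I)=\mathbb E(1-\bar v(I))^G=\frac\delta{\delta+(1-\delta)\bar v(I)}.$$
Consequently $a(I)\le2a(I-i)$ and $a(I)\bar v(I)\le\delta$. Together these give
$$a(I)\bar A_I(E)\le4\,a(I-i)\bar A_{I-i}(E)+2\delta.$$

Let $\mathsf P^I$ be the output law given $I$, treating an abort as a separate symbol. That symbol always has probability at least $1/10$. Whether or not $E$ contains it,
$$\mathsf P^I(E)\le10\,\mathsf P^{I-i}(E)+2\delta.\tag{10}$$

*Subsampling.* Let $S,S'$ differ in position $i$, and put $\gamma=\varepsilon/12$. Conditional on $i\notin I$, both samples give the same output law $\mathsf P_0$. By (10),
$$\mathsf P_S(E)\le(1+9\gamma)\mathsf P_0(E)+2\gamma\delta,\qquad \mathsf P_{S'}(E)\ge(1-\gamma)\mathsf P_0(E).$$
Since $(1+9\gamma)/(1-\gamma)\le e^\varepsilon$, the uncapped algorithm is $(\varepsilon,\delta/6)$-private. The cap changes each law by at most $\delta^2$ in total variation, and $\delta/6+(1+e)\delta^2\le\delta$.

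*Accuracy and cost.* With an exact solver, the audit always passes by Theorem 1. The final $T$ is an independent sample, of size at least $\varepsilon n/48$ with probability $0.99$. For large $C$, Hoeffding's inequality makes all empirical losses on $T$ accurate to $\alpha/4$ with probability $0.99$. Also $60K/|T|\le\alpha/2$, because $K=O(kN^4\sqrt{\log(1/\delta)})$.

Including the random abort and the failure event of Theorem 1, the failure probability is at most $0.22$. Each checked trial uses $O(nML)$ calls. ∎

**Implications.** The factor $m^3$ obtained from [5] becomes $k\le m$, up to logarithms, and certificates are no longer required. The guarantee covers local search, faulty code, and solvers that deliberately encode records in their answers.

**Theorem 3.** *There is a robustly $(\varepsilon,\delta)$-private, $\alpha$-accurate learner that uses $\tilde O(k^2/(\varepsilon\alpha^2))$ samples and $\tilde O(m^3/\varepsilon)$ solver calls. The hidden factors are polylogarithmic in $m$, $1/\varepsilon$ and $1/\delta$.*

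**PROOF.** Let $B=\lceil C\varepsilon^{-1}\ln(M/\delta)\rceil$ for a large constant $C$, and let $D=1/(10\sqrt M)$. Give each of the $M$ steps of Algorithm 1 its own $B$ blocks of $b$ records, all disjoint. Define $\eta$ by
$$6\eta\sqrt b\,\big(1+\sqrt{\ln(100M(B+1))}\big)=D/2.$$

At each step, compute vectors $f_1,\dots,f_B$ from the blocks, using common probes. Following the weighting idea of [17], put
$$w_i=\Big(\tfrac2B\,\#\{j:|f_i-f_j|\le D\}-1\Big)_+,\qquad W=\sum_iw_i.$$
Abort if $W+\mathrm{Lap}(6/\varepsilon)<B/2$. Otherwise use $\bar f=\sum_iw_if_i/W$ in place of $f(T)$, with $\bar f=0$ if $W=0$.

*Privacy.* Given the history, a changed record affects only one block of one step, say block $1$. It suffices to show that this step is private. The weight $w_1$ changes by at most $1$, and each other weight by at most $2/B$. So $|W-W'|\le3$, and the test is $(\varepsilon/2,0)$-private.

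If $\min(W,W')<B/4$, both runs abort with probability at least $1-\delta$, and we are done.

Otherwise some index $i\ne1$ has positive weight in both runs. Take $f_i$ as the origin. Two vectors of positive weight in the same run are within $D$ of a common vector, so all of them have norm at most $2D$. The numerators of $\bar f$ and $\bar f'$ then differ by at most $8D$, and
$$|\bar f-\bar f'|\le(8D+3\cdot2D)/W\le56D/B.$$
For large $C$, this is below $(\varepsilon/2)/\sqrt{2\ln(1.25/\delta)}$. Releasing $\bar f+g_j$ is then $(\varepsilon/2,\delta)$-private.

*Accuracy.* Let the solver be exact. For the analysis, draw an extra independent block $T_0$. Given the history and probes, the vectors $f_1,\dots,f_B,f(T_0)$ have a common mean. Each changes by at most $6\eta$ when one record is replaced.

The Efron–Stein inequality bounds the expected distance of each vector from that mean by $6\eta\sqrt b$. By McDiarmid's inequality, with probability $0.99$ all these distances, at all steps, are at most $D/2$. On this event, $W=B$ and $|\bar f-f(T_0)|\le D$. The Laplace noise causes an abort with total probability at most $0.01$.

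Consider the process that never aborts and substitutes $f(T_0)$ whenever $|\bar f-f(T_0)|>D$. It agrees with our learner with probability at least $0.98$. Given the data, the chain rule bounds its KL divergence from Algorithm 1 on $T_0$ by $MD^2/2=1/200$. By Pinsker's inequality, their total variation distance is at most $0.05$.

Choose $b=O(k^2N^8\log(MB)/\alpha^2)$ so that $60K/b\le\alpha/2$ and empirical losses on $T_0$ are accurate to $\alpha/4$ with probability $0.99$. By Theorem 1, the learner succeeds with probability at least $0.82$. It uses $MBb$ samples and $O(MBL)$ calls. ∎

**Implications.** Robustness alone does not force a $1/\delta$ overhead in time. This learner remains efficient for negligible $\delta$, and its sample bound is still polynomially smaller than the one obtained from [5].

For the lower bound, *time $Q$* means that the number of evaluations, solver calls and points listed in those calls is at most $Q$ in total. Points have unit cost, so $n$ and $Q$ do not depend on the size of the domain.

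**Theorem 4.** *Let $\alpha\le1/8$. Consider a black-box learner with $n$ samples and time $Q$ for classes with $2^m$ members and a separator of size $m$. Suppose it is $\alpha$-accurate, and $(\varepsilon,\delta)$-private with every certifiable solver. If $1\le t\le\ln(\varepsilon/(20\delta))$ and $m\ge5t+10\ln(7Q)$, then*
$$n\ge\frac m{64\,\varepsilon\alpha^2}\cdot\frac t{t+\ln(10Q)}.$$

**PROOF.** We hide one good hypothesis that only large queries can reveal, and let a few records block all large queries. The second idea is related to the covering arguments of [10], [11].

*The instance.* Put $b=m/(64\alpha^2)$ and $r=\min\{n,\lceil t/\varepsilon\rceil\}$. The domain consists of the separator and $\Lambda^3$ ordinary points. Terms $o(1)$ refer to $\Lambda\to\infty$. Choose uniformly random disjoint sets $\mathcal Z_1,\mathcal Z_2$ of ordinary points, of sizes $\Lambda$ and $r$. Call their elements *marked*.

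Hypotheses have names $x\in\{0,1\}^m$, with $h_x(e_j)=x_j$. The *null table* assigns independent fair bits to all values on ordinary points. Choose a uniform name $x^*$. The true class replaces its row by a fresh *planted row* of independent bits, with mean $1/2-2\alpha$ on $\mathcal Z_1$ and $1/2$ on other ordinary points.

The data distribution is uniform on $\mathcal Z_1$. With probability $1-o(1)$, the only hypothesis within $\alpha$ of optimal is $x^*$.

A query is *large* if it contains more than $b$ distinct marked points. The solver returns $\bot$ on large queries that meet $\mathcal Z_2$. It answers all other queries exactly, breaking ties by name. This solver is certifiable.

Draw $S$ from the data distribution. Obtain $S'$ by placing the points of $\mathcal Z_2$, in random order, at $r$ uniformly random positions. We condition on $S$ having distinct entries, which has probability $1-o(1)$.

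*The run on $S$.* With the exact solver, the learner lists a point of $\mathcal Z_2$ with probability $o(1)$. With our solver, it therefore outputs $x^*$ with probability at least $3/4-o(1)$. Apply (1) to each realization and average. As $\varepsilon r\le t+1$,
$$\Pr(\text{output }x^*\text{ on }S')\ge\tfrac34e^{-t-1}-\delta/\varepsilon-o(1)\ge0.22\,e^{-t}-o(1).\tag{11}$$

*The run on $S'$.* Define an *ideal run* on $S'$ with the same coins. It uses the null table, refuses every query containing more than $b$ points of $S'$, and answers the others exactly. This run is independent of $x^*$ and of the $r$ positions.

The real run coincides with it, and does not output $x^*$, unless one of four events occurs in the ideal run.

(a) It touches a marked point outside $S'$. This has probability $o(1)$.

(b) A refused query misses all $r$ positions. This is impossible if $r=n$. Otherwise its probability is at most $Qe^{-rb/n}\le Qe^{-tb/(\varepsilon n)}$.

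(c) The name $x^*$ is evaluated, returned or output. This has probability at most $2Q2^{-m}$.

(d) Event (a) does not occur, and $x^*$ would win some answered query if given the planted row.

To bound (d), first give $x^*$ a fresh *fair* row. The resulting table is again a null table independent of $x^*$. The ideal runs on the two tables agree until one of them evaluates or returns $x^*$. Hence the probability that the fresh fair row would win some answered query of the original ideal run is at most $2Q2^{-m}$.

Now fix a query index and condition on everything except the replacement row. Outside (a), an answered query has at most $b$ marked points. On the points of that query, the likelihood ratio of the planted row to the fair row has second moment at most $(1+16\alpha^2)^b\le e^{m/4}$. By the Cauchy–Schwarz and Jensen inequalities, this query contributes at most
$$\big(e^{m/4}\cdot2Q2^{-m}\big)^{1/2}\le\sqrt{2Q}\,e^{-m/5}$$
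to the probability of (d).

Summing over queries and events,
$$\Pr(\text{output }x^*\text{ on }S')\le Qe^{-tb/(\varepsilon n)}+4Q^2e^{-m/5}+o(1).$$
The assumption on $m$ bounds the second term by $0.1e^{-t}$. Comparison with (11) gives $Qe^{-tb/(\varepsilon n)}\ge0.1e^{-t}$, which rearranges to the claim. ∎

**Implications.** Here $k=m\ln2$. For $\delta\le\varepsilon/60$ and $m\ge5+10\ln(7Q)$, taking $t=1$ gives $n=\Omega(k/(\varepsilon\alpha^2\log(10Q)))$. This matches Theorem 2 up to logarithms for polynomial-time learners.

If $Q$ is polynomial in $\varepsilon/\delta$ and $m$ exceeds a sufficiently large multiple of $\log(\varepsilon/\delta)$, the largest allowed $t$ gives $n=\Omega(k/(\varepsilon\alpha^2))$. The first term of Theorem 2 is then optimal up to a constant.

## V. DISCUSSION

The exponential mechanism pays for privacy with an additive term $k/(\varepsilon\alpha)$, which is negligible at high accuracy. An efficient learner that does not trust its solver instead pays a factor $1/\varepsilon$ on the entire sample. The transport objective makes this price attainable, because it reduces selection among exponentially many hypotheses to $O(\log^2m)$ checkable Gaussian releases.

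The results have limits. As in [5], accuracy assumes a correct solver. Privacy assumes that the solver keeps no state between calls and that only the learner's output is observed. The lower bound concerns black-box access, so particular classes may admit better algorithms. We also do not achieve the sample size of Theorem 2 and the running time of Theorem 3 simultaneously. Whether that is possible remains open.

## VI. CONCLUSIONS

We used an OT-penalized reward objective to build private learners whose privacy does not depend on the correctness of their solver. For classes with small separators, the worst-case sample complexity of efficient black-box learning with this guarantee is $\tilde\Theta(\log|\mathcal H|/(\varepsilon\alpha^2))$ at inverse-polynomial $\delta$, with or without certificates. Of the two overheads questioned by Neel, Roth and Wu, the square-root error rate is necessary, while the $1/\delta$ running time can be avoided.
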